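\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TreeSwap}{\mathtt{TreeSwap}}

\title{How Much Correlation Does a Learnable Game Need?\\
Near-Tight Lower Bounds for Sparse Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
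We show that the $\TreeSwap$ reduction of Dagan, Daskalakis, Fishelson and Golowich is nearly optimal even as an \emph{existence theorem}. Their reduction implies that any game, finite or not, whose players can guarantee external regret $O(\sqrt{D/T})$ has an $\ep$-correlated equilibrium that is a mixture of $(D/\ep)^{O(1/\ep)}$ product distributions. For every small $\ep$ and every $D\ge\ep^{-3}$, we construct such a game, with at most $\ep^{-4}\log D$ players, in which every $\ep$-correlated equilibrium needs
\[
D^{\Omega(1/(\ep\log(1/\ep)))}
\]
product distributions. Thus the base and the exponent of their bound are simultaneously necessary, up to one logarithm in the exponent, regardless of how the equilibrium is found.

We also determine how many players it takes for the dependence on $D$ to appear. With three players, $D^{\Omega(1)}$ product distributions can be necessary at constant accuracy, even for coarse correlated equilibria. With two players, a recent argument of Chen, Daskalakis, Farina, Golowich and Platanos extends to all learnable games and gives a bound that depends on $\ep$ alone.
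\end{abstract}

\section{Introduction}

No-regret learning provides existence proofs as well as algorithms. If the players of a game choose mixed strategies for $T$ rounds and each has swap regret at most $\ep$, then their average play is an \emph{$\ep$-correlated equilibrium} ($\ep$-CE). If each has external regret at most $\ep$, it is an \emph{$\ep$-coarse correlated equilibrium} ($\ep$-CCE). This reasoning needs neither compact action sets nor continuous payoffs, so it applies where fixed point theorems do not.

Dagan, Daskalakis, Fishelson and Golowich~\cite{DDFG24} used it to prove that every \emph{learnable} game, meaning one whose players have no-external-regret algorithms, has an $\ep$-CE for every $\ep>0$. Their algorithm $\TreeSwap$ converts external regret $\ep$ in $M$ rounds into swap regret $O(\ep)$ in $M^{O(1/\ep)}$ rounds. Peng and Rubinstein~\cite{PR24a} found a similar algorithm independently. The resulting equilibrium is \emph{$M^{O(1/\ep)}$-sparse}: it is a mixture of that many product distributions. The logarithm of the sparsity measures the shared randomness that the players need. This paper asks whether a better existence proof could use less.

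\subsection{Sparse equilibria: what regret lower bounds leave open}

Against an adversary, the exponential dependence on $1/\ep$ is well understood. Lower bounds appear in~\cite{DDFG24,PR24a,ADF26a}, and, as reported in~\cite{Cal26}, Zou has since determined the optimal swap regret with many actions up to constant factors. These results exploit the learner's ignorance of future rewards. They do not constrain a mediator who knows the game. Indeed, every finite game has a $1$-sparse exact CE, namely a Nash equilibrium, however hard it is to learn.

There is also evidence that the base $M$ is an artifact of online learning. Chen, Daskalakis, Farina, Golowich and Platanos~\cite{CDFGP26} recently showed how to compute, in bimatrix games and in a class of two-player convex games, an $\ep$-CE whose sparsity depends only on $\ep$. Their proof uses duality and Ramsey's theorem in place of a fixed point theorem. One might therefore hope that every learnable game has an $\ep$-CE of sparsity $F(\ep)$, or at least $F(\ep)\cdot M^{O(1)}$, for some function $F$. We rule out both possibilities.

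\subsection{Main results: near-matching bounds on sparsity}

We say that a game has \emph{width} at most $D$ if each player's payoff is the inner product of a vector of norm at most $\sqrt D$, determined by her own action, with a vector of norm at most $1$, determined by the other actions (Definition~\ref{def:width}). Such a game has sequential Rademacher complexity at most $\sqrt{D/T}$. It therefore has an $\ep$-CCE of sparsity $O(D/\ep^2)$ and, by~\cite{DDFG24}, an $\ep$-CE of sparsity $(D/\ep)^{O(1/\ep)}$. Neither bound depends on the number of players.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:main-intro}
For every small $\ep$ and every $D\ge\ep^{-3}$, there is a game of width at most $D$, with at most $\ep^{-4}\log D$ players, in which every $\ep$-CE has sparsity $D^{\Omega(1/(\ep\log(1/\ep)))}$.
\end{theorem}

We prove a stronger statement. In every $\ep$-CE, the mutual information between a player's action and the other actions is $\Omega\big(\frac{\log D}{\ep\log(1/\ep)}\big)$ on average over the players. The equilibrium produced by $\TreeSwap$ achieves $O\big(\frac{\log D}{\ep}\big)$.

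\paragraph{Application: swap regret in self-play.}
Since $T$ rounds of play yield a $T$-sparse distribution, we get a regret lower bound that involves no adversary.

\begin{corollary}
In the game of Theorem~\ref{thm:main-intro}, every sequence of mixed strategy profiles along which all players have swap regret at most $\ep$ has length $D^{\Omega(1/(\ep\log(1/\ep)))}$. This includes sequences chosen centrally, with full knowledge of the game and unlimited computation.
\end{corollary}

\paragraph{Few players.}
The dependence on $D$ begins at exactly three players.

\begin{theorem}[Informal version of Theorem~\ref{thm:three} and Proposition~\ref{prop:two}]\label{thm:few-intro}
For some constant $\ep>0$, there are three-player games of width at most $D$ in which every $\ep$-CCE, and hence every $\ep$-CE, has sparsity $D^{\Omega(1)}$. In contrast, for every $\ep>0$, all learnable two-player games have an $\ep$-CE whose sparsity is bounded in terms of $\ep$ alone.
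\end{theorem}

The two-player statement is essentially the argument of~\cite{CDFGP26}. Our only addition is a duality step that is valid in learnable games.

\paragraph{Related work.}
The closest lower bounds are computational. Foster, Golowich and Kakade~\cite{FGK23} proved that sparse CCE are hard to find by repeating a game until the history reveals the mixture component, using the ``kibitzer'' player of~\cite{BCI10}; see also~\cite{PR24b,CDFGP26}. Our three-player construction adapts this method. Anagnostides et al.~\cite{ADF26b} proved hardness of small-support CE in concave games using imitation games for damped maps $(1-\eta)\,\mathrm{id}+\eta f$. We also damp a map, but use one value of $\eta$ along a long history where they use many scales at once. In all of these works, sparse equilibria exist and are hard to find.

Levy~\cite{Levy20} observed that games with separately continuous payoffs can lack approximate Nash equilibria. For finite games, the \emph{support size} of an $\ep$-CE, which is a different measure from sparsity, is studied in~\cite{BBP14,SJFR26}. We know of no earlier unconditional lower bound on sparsity in learnable games that grows with the complexity of the game at fixed accuracy.

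\subsection{Proof sketch of the main lower bound (Theorem~\ref{thm:main-intro})}

Lin and Sternfeld~\cite{LS85} showed that a convex set $K$ that is not totally bounded has a Lipschitz self-map $f$ moving every point by a constant distance. We build a forecasting game around such a map. A single action specifies a forecast in $K$ at every history of an $H$-step random process. At each step, a fresh random committee of players is drawn, and their average forecast $z$ is moved to the \emph{outcome} $y=(1-\eta)z+\eta f(z)$. A noisy observation of $y$ is appended to the history. Players who serve on no committee are paid for forecasting the outcomes. Thus no player influences a history on which she is paid.

\paragraph{Players can predict the outcomes, and an outside observer cannot.}
In equilibrium, forecasts are averages of outcomes, and outcomes are within $\eta$ of averages of forecasts. A variance identity, similar in spirit to consensus theorems such as~\cite{MP86}, then bounds the mean squared forecast error by $\eta$. The same two relations force the displacement $f(z)-z$ to average nearly to zero given the history. This displacement is Lipschitz and never small, so the outcome has constant variance given the history alone. A player's action therefore carries $\Omega(1)$ information about each step.

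\paragraph{Keeping the width small.}
As described, the game has width $e^{\Theta(H)}$, which would give only a polynomial lower bound. We therefore require each player to distribute a budget of about $D$ in \emph{stakes} over the histories. She is paid at a history, and counted in the average there, only to the extent that her stake covers its likelihood. A player with squared error $\eta$ loses $O(\eta)$ in log-likelihood per step. Hence her budget lasts for about $(\log D)/\eta$ steps, and we can take $H$ this large.

\paragraph{Keeping the accuracy coarse.}
Under quadratic loss, ignoring a displacement of size $\eta$ costs only $\eta^2$. We use a logarithmic score whose sensitivity increases as the variance decreases. This permits $\eta=O(\ep\log(1/\ep))$.

\subsection{Discussion}

Let $\mathscr S_m(D,\ep)$ be the least $T$ such that every $m$-player game of width at most $D$ has a $T$-sparse $\ep$-CE. For small $\ep$, $D\ge\ep^{-3}$ and $m\ge\ep^{-4}\log D$, our results and~\cite{DDFG24} give
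\[
\mathscr S_2(D,\ep)=O_\ep(1),\qquad
\mathscr S_3(D,\ep)\ge D^{\Omega(1)},\qquad
D^{\Omega(1/(\ep\log(1/\ep)))}\le \mathscr S_m(D,\ep)\le D^{O(1/\ep)}.
\]
We do not know whether the factor $\log(1/\ep)$ can be removed, or whether the exponent of $D$ must grow as $\ep\to0$ when the number of players is fixed. Our payoffs are real-valued, so the corresponding questions for binary games and Littlestone dimension are not settled here.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} contains definitions and tools. Section~\ref{sec:main} proves the main lower bound, and Section~\ref{sec:three} treats three players. The two-player upper bound is in Appendix~\ref{app:two}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Games}

An $m$-player game has countable action sets $\mathcal A_1,\dots,\mathcal A_m$ and payoffs $u_i:\prod_j\mathcal A_j\to[0,1]$.

\begin{definition}
The law of a random profile $(A_1,\dots,A_m)$ is an \emph{$\ep$-CE} if
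\[
\E\big[u_i(\phi(A_i),A_{-i})-u_i(A_i,A_{-i})\big]\le\ep
\]
for every $i$ and every $\phi:\mathcal A_i\to\mathcal A_i$. It is an \emph{$\ep$-CCE} if this holds for constant maps $\phi$. It is \emph{$T$-sparse} if it is a mixture, with arbitrary weights, of at most $T$ product distributions.
\end{definition}

We write $\MI(\cdot\,;\cdot)$ for mutual information. Under a $T$-sparse law, the actions are independent given the mixture component, so $\MI(A_i;A_{-i})\le\log T$.

\begin{definition}[Width]\label{def:width}
A game has \emph{width at most $D$} if, for every $i$, there are maps $\varphi_i,\psi_i$ into a Hilbert space with
\[
u_i(a_i,a_{-i})=\ip{\varphi_i(a_i)}{\psi_i(a_{-i})},\qquad \|\varphi_i(a_i)\|^2\le D,\qquad\|\psi_i(a_{-i})\|\le1 .
\]
\end{definition}

By Cauchy--Schwarz and the orthogonality of martingale differences, each player's payoff class and its dual have sequential Rademacher complexity at most $\sqrt{D/T}$. Each player can therefore guarantee average external regret $2\sqrt{D/M}$ in $M$ rounds~\cite{RST15}. Theorem~3.1 of~\cite{DDFG24} then gives average swap regret $2\sqrt{D/M}+3/d$ in $M^d$ rounds. Taking $M=\lceil16D/\ep^2\rceil$ and $d=\lceil 6/\ep\rceil$ yields the upper bound quoted in the introduction.

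\subsection{A map without approximate fixed points}

\begin{theorem}[Lin and Sternfeld~\cite{LS85}]
If $K$ is a convex subset of a normed space and is not totally bounded, then there is a Lipschitz map $f:K\to K$ with $\inf_{z\in K}\|f(z)-z\|>0$.
\end{theorem}

Throughout, we take
\[
K=\Big\{z\in\ell_2:\ z_j\ge0\text{ for all }j,\ \ \sum_j z_j\le\tfrac12\Big\}
\]
with the $\ell_2$ norm. This set is closed and convex, and its points have norm at most $1/2$. It contains half of each standard basis vector, so it is not totally bounded. Fix a map $f$ as in the theorem and put $v(z)=f(z)-z$. Fix $L\ge1$ and $\kappa\in(0,1]$ such that $f$ and $v$ are $L$-Lipschitz and $\kappa\le\|v(z)\|\le1$ on $K$. Set $\beta=\kappa^2/(4L^2)$. These are absolute constants.

\subsection{Noisy observations}

Let $\Omega=\{-1,1\}^{\mathbb N}$. All integrals and densities on powers of $\Omega$ refer to the uniform probability measure. For $\gamma\in\Omega$ and $w\in\ell_1$, write $\ip\gamma w=\sum_j\gamma_jw_j$. We have $\E_\gamma\ip\gamma w^2=\|w\|^2$, and Khintchine's inequality gives $\|w\|\le2\E_\gamma|\ip\gamma w|$.

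For $z\in K$, define the probability density
\[
\pi_z(\gamma)=1+\ip\gamma z\in[\tfrac12,\tfrac32].
\]
It is affine in $z$. Since $\int(\sqrt p-\sqrt q)^2\le\KL(p\|q)\le\int(p-q)^2/q$ for all densities $p,q$,
\begin{equation}\label{eq:kl}
\tfrac16\|z-z'\|^2\le\KL(\pi_z\|\pi_{z'})\le2\|z-z'\|^2 .
\end{equation}

\paragraph{Miscellaneous notation.}
Logarithms are natural. A function on a finite power of $\Omega$ is \emph{finitary} if it depends on finitely many coordinates. There are countably many finitary functions with values in a given countable set. Every measurable function into a separable metric space is a limit in measure of finitary functions with values in any given dense subset.

\section{A near-tight lower bound on sparsity}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $c,\ep_0>0$ with the following property. For all $\ep\in(0,\ep_0]$ and $D\ge\ep^{-3}$, there is a game of width at most $D$, with $m\le\ep^{-4}\log D$ players, in which every $\ep$-CE satisfies
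\[
\frac1m\sum_{i=1}^m\MI(A_i;A_{-i})\ \ge\ \frac{c\log D}{\ep\log(1/\ep)} .
\]
In particular, a $T$-sparse $\ep$-CE exists only if $T\ge D^{c/(\ep\log(1/\ep))}$.
\end{theorem}

\subsection{Construction of the game}

Forecasts are paid by the following scoring rule. We prove the lemma in Section~\ref{sec:score}.

\begin{lemma}\label{lem:score}
There is an absolute constant $C_1$ such that for every integer $N\ge2$ there are a countable set $\MR$ of \emph{reports}, a score $s:\MR\times K\to[\frac12,1]$ and a decoder $\dec:\MR\to K$ with the following properties.
\begin{enumerate}
\item[(a)] In some Hilbert space, $s(r,y)=\ip{\varphi(r)}{\psi(y)}$, with $\|\varphi(r)\|^2\le N$ and $\|\psi(y)\|=1$.
\item[(b)] Let $y$ be a random point of $K$ with mean $\bar y$, let $r\in\MR$, and put $\Delta=\sup_{r'\in\MR}\E s(r',y)-\E s(r,y)$. Then
\[
\|\dec(r)-\bar y\|\le\frac\kappa8\,\E\|y-\bar y\|^2+C_1\Big(\Delta\log N+\frac1N\Big).
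\]
\end{enumerate}
\end{lemma}

\paragraph{Parameters.}
Set
\begin{gather*}
N=\lceil1/\ep\rceil,\qquad k=D/N,\qquad B=\log(\ep k),\qquad \delta=\beta/144,\\
\eta=C_0\,\ep\log(1/\ep),\qquad H=\lfloor\delta B/\eta\rfloor,\qquad m=HN^3 .
\end{gather*}
The absolute constant $C_0$ is chosen so that, for $\ep\le1/3$,
\begin{equation}\label{eq:C0}
6\ep\le\eta,\qquad C_1(2\ep\log N+\ep)+\ep\le\kappa\eta/8 .
\end{equation}
We have $\ep k\ge\ep^2D/2\ge D^{1/3}/2\ge1/(2\ep)$. So we can then choose $\ep_0$ small enough that
\begin{equation}\label{eq:small}
\eta\le\min\Big\{\delta,\frac{\kappa}{8L}\Big\},\qquad
\frac1B+6\ep\le\delta,\qquad
H\ge\frac{\delta\log D}{8\eta}.
\end{equation}
Since $B\le\log D$, $N\le2/\ep$ and $8\delta\le1$, we have $m\le\ep^{-4}\log D$.

\paragraph{Actions.}
A \emph{table} is a tuple $a=(Q^a_h,r^a_h)_{h\in[H]}$ of measurable functions
\[
Q^a_h:\Omega^{h-1}\to[0,\infty)\quad\text{with}\quad\int Q^a_h\le k,
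\qquad\qquad r^a_h:\Omega^{h-1}\to\MR .
\]
We call $Q^a_h$ its \emph{stake} and $x^a_h=\dec(r^a_h)$ its \emph{forecast}. An \emph{action} is a finitary table with rational stakes. All players have this same countable action set.

\paragraph{Outcomes.}
Let $S=(S_1,\dots,S_H)$, where each $S_h$ is a list of $N^2$ actions, which we call a \emph{committee}. Starting from $P_1=1$, define the following functions of the history $\omega=(\omega_1,\dots,\omega_H)\in\Omega^H$, for $h=1,\dots,H$:
\begin{align*}
\alpha^a_h&=\min\{1,\,Q^a_h/P_h\}\quad\text{for every table $a$},
& z_h&=\frac{\sum_{a\in S_h}\alpha^a_h\,x^a_h}{\sum_{a\in S_h}\alpha^a_h},\\
y_h&=z_h+\eta\,v(z_h),
& P_{h+1}&=P_h\cdot\pi_{y_h}(\omega_h).
\end{align*}
If the denominator vanishes, set $z_h=0$. By convexity, $z_h,y_h\in K$. The functions $P_h,\alpha^a_h,z_h,y_h$ depend on $\omega$ only through $\omega_{<h}$. Moreover, $P_h$ is a probability density on $\Omega^{h-1}$ that depends on $S$ only through $S_{<h}$.

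\paragraph{Payoffs.}
For a table $a$, let
\begin{equation}\label{eq:U}
U(a,S)=\frac1H\sum_{h=1}^H\int\min\{P_h,Q^a_h\}\,s(r^a_h,y_h)
=\frac1H\sum_{h=1}^H\E_{\omega\sim P_{H+1}}\big[\alpha^a_h\,s(r^a_h,y_h)\big].
\end{equation}
This lies in $[0,1]$. Let $J=(J_1,\dots,J_H)$, where each $J_h$ is a list of $N^2$ indices, and all $HN^2$ indices are independent and uniform in $[m]$. For a profile $\mathbf a$, let $\mathbf a_J$ be the corresponding committees of actions. Player $i$'s payoff is
\[
u_i(\mathbf a)=\E_J\big[\One\{i\notin J\}\,U(a_i,\mathbf a_J)\big].
\]

\begin{lemma}
The game has width at most $D$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:score}(a),
\[
U(a,S)=\frac1H\sum_{h}\int_{\Omega^{h-1}}\int_0^\infty
\big\langle\One\{t\le Q^a_h\}\,\varphi(r^a_h),\ \One\{t\le P_h\}\,\psi(y_h)\big\rangle\,dt\,d\omega_{<h}.
\]
This is an inner product in a vector-valued $L_2$ space. The first vector depends only on $a$ and has squared norm at most $kN=D$. The second depends only on $S$ and has norm $1$. Setting $S=\mathbf a_J$, multiplying the second vector by $\One\{i\notin J\}$ and averaging over $J$ gives a vector of norm at most $1$ that depends only on $a_{-i}$.
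\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Draw a profile $\mathbf A$ from an $\ep$-CE. Independently draw $J$ as above and a uniform player $\iota\in[m]$. Put $S=\mathbf A_J$ and $A=A_\iota$. Given all of these, draw $\omega$ with density $P_{H+1}$. Note that $\iota$ is independent of $(\mathbf A,J,\omega)$.

Write $\alpha_h=\alpha^A_h$, $x_h=x^A_h$ and $r_h=r^A_h$. We use $\Eb$ for expectation with an additional average over $h\in[H]$, and omit the subscript $h$ under it. Let
\[
V=\Eb\big[\alpha\|x-y\|^2\big].
\]

We use the equilibrium condition only in the following form. For every map $\phi$ from actions to tables,
\begin{equation}\label{eq:regret}
\E\big[U(\phi(A),S)-U(A,S)\big]\le2\ep .
\end{equation}
If $\phi$ takes values in actions, the event $\iota\notin J$ contributes at most $\ep$ by the CE inequalities. Its complement has probability at most $HN^2/m\le\ep$. The general case follows by approximating tables by actions, since for every $S$,
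\[
|U(a,S)-U(a',S)|\le\max_h\Big(\int|Q^a_h-Q^{a'}_h|+2^H\int\One\{r^a_h\ne r^{a'}_h\}\Big).
\]

\paragraph{Step 1: the committee represents the population.}
We claim that if each $\xi_h\in\ell_2$ is a function of $(\mathbf A,J,\omega)$ with $\|\xi_h\|\le1$, then
\begin{equation}\label{eq:committee}
\big|\Eb[\alpha\ip\xi{x-z}]\big|\le\ep .
\end{equation}
Fix $h$, and let
\[
w=\frac1m\sum_{i=1}^m\alpha^{A_i}_h,\qquad b=\frac1m\sum_{i=1}^m\alpha^{A_i}_hx^{A_i}_h .
\]
Let $\hat w,\hat b$ be the same averages taken over $i\in J_h$, so that $\hat b=\hat wz_h$. The summands are determined by $(\mathbf A,J_{<h},\omega_{<h})$, and $J_h$ is independent of this triple. The variance bound for an average of $N^2$ independent samples gives $\E|\hat w-w|\le1/N$ and $\E\|\hat b-b\|\le1/(2N)$. Averaging over $\iota$ first,
\[
\big|\E[\alpha_h\ip{\xi_h}{x_h-z_h}]\big|\le\E\|b-wz_h\|\le\E\|b-\hat b\|+\tfrac12\E|\hat w-w|\le\frac1N\le\ep .
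\]

\paragraph{Step 2: forecasts are nearly unbiased.}
We claim that if each $\xi_h\in\ell_2$ is a function of $(A,\omega_{<h})$ with $\|\xi_h\|\le1$, then
\begin{equation}\label{eq:forecast}
\big|\Eb[\alpha\ip\xi{x-y}]\big|\le\frac\kappa8(V+\eta)-\ep .
\end{equation}
Let $\nu_h$ be the conditional law of $y_h$ given $(A,\omega_{<h})$, reweighted by $\alpha_h$ and normalized. Where $Q^A_h=0$ the weight vanishes, and we let $\nu_h$ be the point mass at $0$. Let $\bar y_h$ be the mean of $\nu_h$, and let $\Delta_h$ be the suboptimality of the report $r_h$ for $\nu_h$, as in Lemma~\ref{lem:score}(b).

Consider the deviation that keeps all stakes and replaces each report by the first element of $\MR$ that is optimal for $\nu_h$ up to a given tolerance. It is measurable and leaves the weights $\alpha_h$ unchanged. Letting the tolerance tend to zero, \eqref{eq:U} and~\eqref{eq:regret} give $\Eb[\alpha\Delta]\le2\ep$. Since the mean minimizes squared error, we also have $\Eb[\alpha\|y-\bar y\|^2]\le V$. Lemma~\ref{lem:score}(b) now yields
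\[
\big|\Eb[\alpha\ip\xi{x-y}]\big|=\big|\Eb[\alpha\ip\xi{x-\bar y}]\big|
\le\Eb\big[\alpha\|x-\bar y\|\big]\le\frac\kappa8V+C_1(2\ep\log N+\ep),
\]
and~\eqref{eq:forecast} follows from~\eqref{eq:C0}.

\paragraph{Step 3: forecasts are accurate where they are staked.}
Since $y=z+\eta v(z)$,
\[
\|x-y\|^2=\ip x{x-y}-\ip y{x-z}+\eta\ip y{v(z)} .
\]
Multiply by $\alpha$, and apply~\eqref{eq:forecast} with $\xi=2x$ and~\eqref{eq:committee} with $\xi=2y$. This gives $2V\le\frac\kappa8(V+\eta)+\eta$, and therefore
\begin{equation}\label{eq:V}
V\le\eta .
\end{equation}

\paragraph{Step 4: the stakes cover most of the history.}
Define $R_h=\prod_{g<h}\pi_{x_g}(\omega_g)$. This is a probability density on $\Omega^{h-1}$ determined by the action $A$ alone. Let
\[
\Lambda_h=\log(P_h/R_h),\qquad G_h=\{\Lambda_h\le B\}=\{P_h\le\ep kR_h\}.
\]
Consider the deviation that keeps all reports and replaces the stake $Q^A_h$ by $(1-\ep)Q^A_h+\ep kR_h$. It respects the budget $k$. The new weight is always at least $(1-\ep)\alpha_h$, and it equals $1$ on $G_h$. Scores lie in $[\frac12,1]$, so the deviation gains at least $\frac12\Eb[\One_G(1-\alpha)]-\ep$. By~\eqref{eq:regret}, and then by~\eqref{eq:V} and $\|x-y\|\le1$,
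\begin{equation}\label{eq:G}
\Eb[\One_G(1-\alpha)]\le6\ep,\qquad
\Eb\big[\One_G\|x-y\|^2\big]\le V+6\ep\le2\eta .
\end{equation}

Let $\tau$ be the first $h\le H$ with $\Lambda_h>B$, and let $\tau=H+1$ if there is none. Given $(\mathbf A,J,\iota,\omega_{<h})$, the increment $\Lambda_{h+1}-\Lambda_h$ has mean $\KL(\pi_{y_h}\|\pi_{x_h})$. The event $\{h<\tau\}$ is determined by the same variables and is contained in $G_h$. Since $\Lambda_1=0$, \eqref{eq:kl} and~\eqref{eq:G} give
\[
\E\Lambda_\tau\le2H\,\Eb\big[\One_G\|x-y\|^2\big]\le4\eta H\le4\delta B .
\]
The likelihood ratio $e^{-\Lambda_h}$ is a martingale with mean $1$, so $\E\max\{-\Lambda_\tau,0\}\le\E e^{-\Lambda_\tau}=1$. Markov's inequality for $\max\{\Lambda_\tau,0\}$ now gives $\Pr[\tau\le H]\le4\delta+1/B$. Combining this with~\eqref{eq:small}, \eqref{eq:V} and~\eqref{eq:G},
\begin{equation}\label{eq:covered}
\Eb[1-\alpha]\le4\delta+\frac1B+6\ep\le5\delta,\qquad
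\Eb\|x-y\|^2\le V+5\delta\le6\delta .
\end{equation}

\paragraph{Step 5: the history alone does not predict the outcome.}
Let $\zeta_h=\E[y_h\mid\omega_{<h}]\in K$ and $\xi_h=v(\zeta_h)/\|v(\zeta_h)\|$. These depend only on $\omega_{<h}$, so both~\eqref{eq:committee} and~\eqref{eq:forecast} apply. Using $\eta v(z)=(x-z)-(x-y)$ and~\eqref{eq:V}, we get
\[
\eta\,\Eb[\alpha\ip\xi{v(z)}]\le\frac\kappa8(V+\eta)\le\frac{\kappa\eta}4 .
\]
On the other hand,
\[
\ip\xi{v(z)}\ge\|v(\zeta)\|-L\|z-\zeta\|\ge\kappa-L\|y-\zeta\|-L\eta .
\]
By~\eqref{eq:covered} and~\eqref{eq:small}, it follows that $L\,\Eb\|y-\zeta\|\ge\kappa(1-5\delta)-L\eta-\kappa/4\ge\kappa/2$. By Jensen's inequality,
\begin{equation}\label{eq:spread}
\Eb\|y-\zeta\|^2\ge\beta .
\end{equation}

\paragraph{Step 6: the information bound.}
Since $\pi_y$ is affine in $y$, the marginal density of $\omega$ is $\bar P=\prod_{h\le H}\pi_{\zeta_h}(\omega_h)$. The density $R_{H+1}$ is determined by $A$, and its divergence from the true conditional density of $\omega$ given $A$ is nonnegative. Therefore
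\begin{align*}
\MI(A;\omega)\ \ge\ \E\log\frac{R_{H+1}}{\bar P}
&=\sum_{h=1}^H\E\big[\KL(\pi_{y_h}\|\pi_{\zeta_h})-\KL(\pi_{y_h}\|\pi_{x_h})\big]\\
&\ge\Big(\frac\beta6-12\delta\Big)H=12\delta H,
\end{align*}
where we used~\eqref{eq:kl}, \eqref{eq:covered} and~\eqref{eq:spread}.

It remains to pass from the history to the other players. Since $\iota$ is independent of $\omega$, and $J$ is independent of $(\iota,A)$,
\[
\MI(A;\omega)\le\MI(A;\omega\mid\iota)\le\MI(A;\omega\mid\iota,J).
\]
Fix $J$ and $\iota=i$. If $i\notin J$, then $\omega$ is generated from $A_{-i}$, so the conditional information is at most $\MI(A_i;A_{-i})$. If $i\in J$, it is at most $H$, because every conditional density of $\omega$ is at most $(3/2)^H$. The second case has probability at most $\ep\le\delta$. Hence, by~\eqref{eq:small},
\[
\frac1m\sum_{i=1}^m\MI(A_i;A_{-i})\ge11\delta H\ge\frac{\delta^2\log D}{C_0\,\ep\log(1/\ep)} .
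\]
This proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{sec:score}

We apply the logarithmic scoring rule~\cite{Good52} to a random one-dimensional projection of the outcome.

Partition $[-\frac12,\frac12]$ into $N$ intervals of equal length, and let $\Gamma$ be the set of their midpoints. Write $[t]\in\Gamma$ for the midpoint of the interval containing $t$, so that $|[t]-t|\le1/(2N)$. A report is a finitary map $\gamma\mapsto r_\gamma$ from $\Omega$ to the rational probability vectors on $\Gamma$ whose entries are all at least $N^{-3}$. Define
\[
s(r,y)=1+\frac{\E_\gamma\log r_\gamma([\ip\gamma y])}{6\log N}\in[\tfrac12,1].
\]
Let $\rho_\gamma$ be the mean of $r_\gamma$. Let $\dec(r)$ be a point $z\in K$ that minimizes $\E_\gamma|\rho_\gamma-\ip\gamma z|$ up to an additive $1/N$.

For (a), work in $L_2(\Omega;\mathbb R^\Gamma)$, and take
\[
\varphi(r)(\gamma,j)=1+\frac{\log r_\gamma(j)}{6\log N},\qquad \psi(y)(\gamma,j)=\One\{[\ip\gamma y]=j\}.
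\]

For (b), let $p_\gamma$ be the law of $[\ip\gamma y]$ for fixed $\gamma$, and put
\[
d_\gamma^2=\sum_{j\in\Gamma}\Big(\sqrt{r_\gamma(j)}-\sqrt{p_\gamma(j)}\Big)^2\le2,\qquad
\sigma_\gamma^2=\E_y\ip\gamma{y-\bar y}^2 .
\]
The map $\gamma\mapsto(1-N^{-2})p_\gamma+N^{-3}$ is a limit in measure of reports. Comparing its score with that of $r$ gives
\begin{equation}\label{eq:hell}
\E_\gamma d_\gamma^2\le\E_\gamma\KL(p_\gamma\|r_\gamma)
\le6\Delta\log N-\log(1-N^{-2})\le6\Delta\log N+\frac1N .
\end{equation}
Fix $\gamma$ and let $F(j)=j-\ip\gamma{\bar y}$. Then $|F|\le1$, $|\E_{p_\gamma}F|\le1/(2N)$ and $(\E_{p_\gamma}F^2)^{1/2}\le\sigma_\gamma+1/(2N)$. The identity $r-p=(\sqrt r-\sqrt p)^2+2\sqrt p\,(\sqrt r-\sqrt p)$ and Cauchy--Schwarz give
\[
|\rho_\gamma-\ip\gamma{\bar y}|=|\E_{r_\gamma}F|
\le d_\gamma^2+2d_\gamma\sigma_\gamma+\frac2N
\le\frac\kappa{32}\sigma_\gamma^2+\Big(1+\frac{32}\kappa\Big)d_\gamma^2+\frac2N .
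\]
By Khintchine's inequality, the choice of $\dec(r)$, and the fact that $\bar y\in K$,
\[
\|\dec(r)-\bar y\|\le2\,\E_\gamma|\ip\gamma{\dec(r)-\bar y}|
\le4\,\E_\gamma|\rho_\gamma-\ip\gamma{\bar y}|+\frac2N .
\]
Since $\E_\gamma\sigma_\gamma^2=\E\|y-\bar y\|^2$, the last two displays and~\eqref{eq:hell} prove (b). \qed

\section{A lower bound for three players}\label{sec:three}

\begin{theorem}\label{thm:three}
There are absolute constants $c,\ep_1,D_1>0$ such that for every $D\ge D_1$ there is a three-player game of width at most $D$ in which a $T$-sparse $\ep_1$-CCE exists only if $T\ge D^c$.
\end{theorem}

With three players we can no longer draw fresh committees, and a deviation changes the history on which it is paid. Following~\cite{FGK23}, we make the game zero-sum. It then suffices to bound each deviation's payoff under the history that the deviation itself induces.

\subsection{Construction of the game}

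Fix $H\ge1$. A history $\sigma_h=(\omega_g,\omega'_g)_{g<h}$ is an element of $(\Omega^2)^{h-1}$. A \emph{plan} is a sequence of measurable maps $(\Omega^2)^{h-1}\to K$, one for each $h\in[H]$. Player~1 chooses a plan $x$, player~2 chooses a plan $y$, and player~3 chooses two plans $x',y'$. The full history is drawn with density
\begin{equation}\label{eq:factor}
\prod_{h\le H}\pi_{f(x_h)}(\omega_h)\ \cdot\ \prod_{h\le H}\pi_{y_h}(\omega'_h),
\end{equation}
where $x_h,y_h$ are evaluated at $\sigma_h$. With $\Eb$ again including an average over $h$, set
\begin{align*}
U_1&=\Eb\big[\|x'-y\|^2-\|x-y\|^2\big],\\
U_2&=\Eb\big[\|y'-f(x)\|^2-\|y-f(x)\|^2\big],\qquad U_3=-U_1-U_2 .
\end{align*}
The payoffs are $u_i=(U_i+2)/4\in[0,1]$.

Actions use only finitary plans with values in a fixed countable dense subset of $K$. By bounded convergence, payoffs are continuous under convergence of plans in measure. The CCE inequalities therefore extend to deviations to arbitrary plans.

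To bound the width, note that
\[
\|p-q\|^2=\big\langle(\|p\|^2,1,-2p),\ (1,\|q\|^2,q)\big\rangle,
\]
and that both vectors have bounded norm for $p,q\in K$. Each of the two products in~\eqref{eq:factor} involves one player's action and is at most $(3/2)^H$. Multiplying and integrating over histories expresses $u_i$ as an inner product between a function of $a_i$ and a function of $a_{-i}$, with norm bounds whose product is $O((9/4)^H)$. The width is thus at most $C_2\,6^H$ for an absolute constant $C_2$. We take $H=\lfloor\log(D/C_2)/\log6\rfloor$.

\subsection{Proof of Theorem~\ref{thm:three}}

First consider any mixture of $T$ product distributions over the players' plans, and let $\Theta$ be the mixture component. The likelihood of $\sigma_h$ factors as in~\eqref{eq:factor}. Hence the three players' choices remain independent given $(\Theta,\sigma_h)$. Define
\[
p_h=\E[y_h\mid\Theta,\sigma_h],\quad \bar p_h=\E[y_h\mid\sigma_h],\quad
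q_h=\E[f(x_h)\mid\Theta,\sigma_h],\quad \bar q_h=\E[f(x_h)\mid\sigma_h].
\]
Since $\pi$ is affine, $\MI(\Theta;\omega'_h\mid\sigma_h)=\E\,\KL(\pi_{p_h}\|\pi_{\bar p_h})$, and likewise for $\omega_h$. The chain rule and~\eqref{eq:kl} give
\begin{equation}\label{eq:chain}
\Eb\|p-\bar p\|^2\le\frac{6\log T}H,\qquad \Eb\|q-\bar q\|^2\le\frac{6\log T}H .
\end{equation}

Now take a $T$-sparse $\ep_1$-CCE, where $\ep_1=\beta/12$. After one player deviates to fixed plans, the profile is still a mixture of $T$ product distributions. In each case below, the conditional means and~\eqref{eq:chain} refer to the profile \emph{after} the deviation.

\paragraph{Players 1 and 2.}
Let player~1 deviate to $x_h=\bar p_h$. This is a valid recursive definition, because $\bar p_h$ depends on her plan only through $x_1,\dots,x_{h-1}$. By conditional independence, her expected payoff is
\[
\E U_1=\Eb\big[\|x'-p\|^2-\|\bar p-p\|^2\big]\ge-\frac{6\log T}H .
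\]
In the same way, player~2 obtains $\E U_2\ge-6(\log T)/H$ by deviating to $y_h=\bar q_h$.

\paragraph{Player 3.}
Let player~3 deviate to $x'_h=\bar p_h$ and $y'_h=\bar q_h$. By conditional independence and~\eqref{eq:chain},
\[
\E U_3\ge\Eb\big[\|x-p\|^2+\|y-q\|^2\big]-\frac{12\log T}H .
\]
The map $f$ bounds the first term from below. Indeed,
\[
\kappa\le\|f(p_h)-q_h\|+\|q_h-p_h\|
\le\E\big[L\|x_h-p_h\|+\|y_h-q_h\|\ \big|\ \Theta,\sigma_h\big].
\]
By Cauchy--Schwarz, the first term is at least $\kappa^2/(L^2+1)\ge2\beta$.

\paragraph{Combining the deviations.}
The equilibrium values of $U_1,U_2,U_3$ sum to zero, and each deviation increases the corresponding $U_i$ by at most $4\ep_1$. Thus $2\beta-24(\log T)/H\le12\ep_1=\beta$. It follows that $\log T\ge\beta H/24=\Omega(\log D)$. \qed

\appendix

\section{An upper bound for two players}\label{app:two}

\begin{proposition}\label{prop:two}
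For every $\ep\in(0,1)$ there is a finite $F(\ep)$ with the following property. Every two-player game in which player~1 has an algorithm whose worst-case average external regret tends to zero has an $F(\ep)$-sparse $\ep$-CE.
\end{proposition}

The support expansion and the use of Ramsey's theorem below are due to~\cite{CDFGP26}. As in their work, the resulting $F$ is of tower type. We extend payoffs bilinearly to mixed strategies, and write $\Delta(\cdot)$ for a set of distributions.

\begin{lemma}\label{lem:dual}
In such a game, let $\MD\subset\Delta(\mathcal A_1)$ be finite and nonempty, and suppose there is no $|\MD|$-sparse $\ep$-CE. Then there are $\Phi:\MD\to\Delta(\mathcal A_1)$ and $\Psi:\mathcal A_2\to\Delta(\mathcal A_2)$ such that
\begin{equation}\label{eq:dual}
u_1(\Phi p,y)-u_1(p,y)+u_2(p,\Psi y)-u_2(p,y)\ge\ep/2
\qquad\text{for all }p\in\MD,\ y\in\mathcal A_2 .
\end{equation}
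\end{lemma}

\begin{proof}
Choose a finite $Y_0\subset\mathcal A_2$ whose payoff vectors $(u_2(p,y))_{p\in\MD}$ form an $\ep/4$-net, in the maximum norm, for those of all of $\mathcal A_2$. For a finitely supported distribution $w$ on $\MD\times\mathcal A_2$ and $\Psi\in\Delta(Y_0)^{\mathcal A_2}$, let
\[
g_1(w)=\sup_\Phi\E_w[u_1(\Phi p,y)-u_1(p,y)],\qquad
g_2(w,\Psi)=\E_w[u_2(p,\Psi y)-u_2(p,y)].
\]
Drawing $(p,y)\sim w$ and then an action from $p$ gives a $|\MD|$-sparse distribution. The players' best deviation gains under it are nonnegative, and one of them exceeds $\ep$. They are at most $g_1(w)$ and $\max_\Psi g_2(w,\Psi)+\ep/4$, respectively. Hence $g_1(w)+\max_\Psi g_2(w,\Psi)\ge3\ep/4$.

The function $g_1+g_2$ is convex in $w$. It is affine and continuous in $\Psi$, which ranges over a convex set that is compact in the product topology. Under these conditions the minimax theorem~\cite{Fan53} gives a single $\Psi$ with $g_1(w)+g_2(w,\Psi)\ge3\ep/4$ for all $w$.

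Suppose no $\Phi$ satisfies~\eqref{eq:dual} with this $\Psi$. Run one copy of player~1's algorithm for each $p\in\MD$, using the doubling trick so that no horizon is needed. In round $t$, their outputs define a map $\Phi_t$. Choose $(p_t,y_t)$ violating~\eqref{eq:dual} for $\Phi_t$, and give $y_t$ to copy $p_t$. As $t\to\infty$, the empirical distribution $w_t$ of these pairs satisfies $g_1(w_t)+g_2(w_t,\Psi)\le\ep/2+o(1)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\ell=\lfloor8/\ep\rfloor+1$, and let $n$ be sufficiently large in terms of $\ep$. Suppose there is no $2^n$-sparse $\ep$-CE. Fix mixed strategies $p_0,q_0$ and put $\MD_1=\{p_0\}$. For $t\in[n]$, let $(\Phi_t,\Psi_t)$ be given by Lemma~\ref{lem:dual} for $\MD_t$, and put $\MD_{t+1}=\MD_t\cup\Phi_t(\MD_t)$. The lemma applies because $|\MD_t|\le2^{t-1}$. Extend each $\Psi_t$ linearly to mixed strategies, so that~\eqref{eq:dual} also holds for mixed $y$.

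For $0\le i,j\le\ell$, an increasing sequence $t_1<\dots<t_{i+j}$ defines a \emph{profile of type $(i,j)$},
\[
\big(\Phi_{t_i}\cdots\Phi_{t_1}p_0,\ \ \Psi_{t_{i+1}}\cdots\Psi_{t_{i+j}}q_0\big).
\]
Color each $2\ell$-element subset of $[n]$ as follows. For every $(i,j)$, record both payoffs, rounded down to multiples of $\ep/8$, at the profile of type $(i,j)$ defined by its first $i+j$ elements. The number of colors depends only on $\ep$. By Ramsey's theorem, there is a homogeneous set of size $4\ell$. Let $Z$ consist of its first $2\ell$ elements. Every subset of $Z$ is an initial segment of a $2\ell$-element subset of the homogeneous set. Hence all profiles of type $(i,j)$ defined by sequences in $Z$ have the same rounded payoffs $(a_{i,j},b_{i,j})$.

For $i,j<\ell$, take $i+j+1$ elements of $Z$. Use the first $i$ and the last $j$ to define a profile $(p,q)$ of type $(i,j)$, and let $t$ be the remaining element. Then $p\in\MD_t$. The profile $(\Phi_tp,q)$ has type $(i+1,j)$, and $(p,\Psi_tq)$ has type $(i,j+1)$. By~\eqref{eq:dual},
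\[
a_{i+1,j}-a_{i,j}+b_{i,j+1}-b_{i,j}\ge\ep/4 .
\]
Summing over $0\le i,j<\ell$ gives $2\ell\ge\ell^2\ep/4$, which contradicts $\ell>8/\ep$. We may therefore take $F(\ep)=2^n$.
\end{proof}

\end{document}
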